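# THE $\mathcal{VU}$-DECOMPOSITION OF A MEASURE AND ALEXANDROV'S THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** With every $\sigma$-finite Borel measure $\mu$ on $\mathbb R^n$ we associate a field of subspaces $\mathcal U_\mu(x)$, and a field of continuous "valleys" tangent to them. Every finite convex function has a second-order expansion along these valleys at $\mu$-almost every point, and no larger field of subspaces has this property. Alexandrov's theorem is the case of Lebesgue measure. The subspace $\mathcal U_\mu(x)$ is the range of the Jacobian of a proximal mapping, or of an optimal transport map. It is also the largest range that a positive semidefinite, divergence-free matrix measure can have along $\mu$. As an application, every rectifiable varifold with locally bounded first variation is rectifiable of class $C^2$, with no assumption on its multiplicity.

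*2020 Mathematics Subject Classification.* Primary 26B25, 49J52; Secondary 28A75, 49Q15, 49Q22.

## 1. Introduction

Lemaréchal, Oustry and Sagastizábal [10] proposed to expand a nonsmooth convex function $f$ to second order only along a curved valley, tangent to a subspace $\mathcal U$. At a point $x$ and for a subgradient $g$, their expansion reads

$$f(x+u+w(u))=f(x)+\langle g,u+w(u)\rangle+\tfrac12\langle Hu,u\rangle+o(\|u\|^2),\qquad u\in\mathcal U. \tag{1.1}$$

Here $w(u)=o(\|u\|)$ lies in $\mathcal V=\mathcal U^\perp$, and $H$ is the $\mathcal U$-Hessian. The existence of $H$ is a hypothesis in their general theory. It has been verified for functions with a smooth substructure; see [10], [15], [11], [12].

Without such structure, the basic existence result is Alexandrov's theorem [4], which gives (1.1) with $\mathcal U=\mathbb R^n$ outside a Lebesgue null set. That null set may contain all the points of interest: the minimizer of a randomly tilted convex function, for example, can have any probability distribution. Rockafellar [16] obtained generalized second derivatives at almost every point of the graph of $\partial f$, but the measure is then tied to the function. Wang's recent extension of Alexandrov's theorem [20] goes in another direction, that of dense sets in Banach spaces.

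Here we fix an arbitrary measure $\mu$ first, and ask along which subspaces *all* convex functions satisfy (1.1) at $\mu$-almost every point. The corresponding first-order question, for Lipschitz functions, was answered by Alberti and Marchese [3]; see also De Philippis and Rindler [6]. Our answer at second order is Theorem 3.6. There are subspaces $\mathcal U_\mu(x)$ and valleys $w_x$, chosen once for all functions, such that each finite convex $f$ satisfies (1.1) at $\mu$-almost every $x$, for every $g\in\partial f(x)$. A single convex function excludes all the directions outside $\mathcal U_\mu(x)$.

Two facts lead to this result.

– Optimal transport provides a convex function $\Phi$ whose Monge-Ampère measure dominates $\mu$. This $\Phi$ is the worst convex function for $\mu$: at $\mu$-almost every point, any Lipschitz convex function is touched from above by a multiple of $\Phi$ plus an affine function.

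– The Jacobian of $(\partial\Phi)^{-1}$ defines a matrix measure which is divergence-free and polynomial in $\Phi$. The first property makes its range independent of $\Phi$. The second allows us to differentiate the $\mathcal U$-Hessian of $\Phi$ in the direction of another function $f$.

The theory has a consequence in geometry. Allard [5] proved that a varifold with locally bounded first variation is rectifiable where its density is positive. Rectifiability of class $C^2$ was obtained by Menne [14] for integer multiplicities, and by Santilli [18] for bounded mean curvature and a density bounded away from zero. Corollary 4.4 removes these restrictions; to our knowledge, this was not known.

Several of our tools are classical. Testing a positive semidefinite matrix field against a solution of a Monge-Ampère equation is an idea used by Krylov [9] and Serre [19] to bound determinants; we use it where the determinant vanishes. Lemma 3.4 is a contact argument of Alexandrov-Bakelman-Pucci type, and Lemma 2.2(ii) is a form of the polynomial expansion of mixed volumes. Kinks are handled by the partial minimization of [10].

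We construct $\mathcal U_\mu$ in §2 and prove the expansion in §3. Applications are given in §4.

Unless otherwise stated, convex functions are finite on the whole space. We write $|E|$ for Lebesgue measure, $\mathcal H^k$ for Hausdorff measure, $\mathrm J$ for a Jacobian matrix, and $A:B=\operatorname{tr}(AB)$. The symbol $d\mathbf A/d\mu$ denotes the density of the part of $\mathbf A$ that is absolutely continuous with respect to $\mu$. For $t>0$ and any $g\in\mathbb R^n$, we set

$$\Delta_tf(x,g;h):=\frac{f(x+th)-f(x)-t\langle g,h\rangle}{t^2}.$$

Our standing assumption is:

$$\mu\text{ is a nonzero }\sigma\text{-finite Borel measure on }\mathbb R^n. \tag{1.2}$$

Only the null sets of $\mu$ matter, so it may be replaced by an equivalent probability measure.

## 2. The $\mathcal{VU}$ decomposition of a measure

### 2.1. Two measures attached to a convex function

The Monge-Ampère measure of a convex function $\Psi$ is $m_\Psi(E):=|\partial\Psi(E)|$. It is a Radon measure, with $m_{c\Psi}=c^nm_\Psi$ for $c>0$ and $m_{\Psi+f}\ge m_\Psi$ for convex $f$; see Chapter 2 of [8]. Where one convex function touches another from below, its subgradients are subgradients of the other. Hence, for convex $\Phi,\Psi,f$ and a Borel set $K$,

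$$\Phi\ge\Psi+f\ \text{ with equality on }K\quad\Longrightarrow\quad m_\Phi(K)\ge m_\Psi(K). \tag{2.1}$$

Let $\Psi$ be strongly convex. Then $p_\Psi:=(\partial\Psi)^{-1}=\nabla\Psi^*$ is Lipschitzian, and inverse images of compact sets are compact. If $\Psi=f+\frac12\|\cdot\|^2$, it is the proximal mapping of $f$. Its Jacobian exists almost everywhere and is symmetric positive semidefinite. We have $m_\Psi(E)=|p_\Psi^{-1}(E)|$, and we introduce the matrix measure

$$\mathbf A_\Psi(E):=\int_{p_\Psi^{-1}(E)}\mathrm Jp_\Psi(z)\,dz.$$

**Definition 2.1.** Let $\mathbf A$ be a Radon measure on an open set $\Omega\subset\mathbb R^n$, with values in the symmetric positive semidefinite matrices. We call it *admissible* if, for each compact $C\subset\Omega$, there is $c_C$ such that

$$\Big|\int\nabla^2\zeta:d\mathbf A\Big|\le c_C\sup\|\nabla\zeta\|$$

for all smooth $\zeta$ supported in $C$. This holds in particular when $\operatorname{div}\mathbf A$ or $\operatorname{div}\operatorname{div}\mathbf A$ is a Radon measure. □

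**Lemma 2.2.** *Let $\Psi,L_0,L_1$ be strongly convex.*

(i) *The measure $\mathbf A_\Psi$ is divergence-free, hence admissible.*

(ii) *Set $\Psi_\sigma:=(1-\sigma)L_0+(1+\sigma)L_1$ for $|\sigma|<1$. Then $m_{\Psi_\sigma}$ and $\mathbf A_{\Psi_\sigma}$ are polynomials in $\sigma$, of degree at most $n$.*

*Proof.* (i) For a smooth vector field $\xi$ with compact support, $\xi\circ p_\Psi$ is Lipschitzian with compact support. Thus $\int\mathrm J\xi:d\mathbf A_\Psi=\int\operatorname{div}(\xi\circ p_\Psi)\,dz=0$.

(ii) If $L_0,L_1$ are smooth, a change of variables shows that the Lebesgue densities of the two measures are the determinant and the cofactor matrix of $\nabla^2\Psi_\sigma$. These are polynomials in $\sigma$.

In general, mollify $L_0$ and $L_1$. For fixed $\sigma$, the resulting maps $p^\varepsilon$ have a common Lipschitz constant and converge locally uniformly to $p=p_{\Psi_\sigma}$. Hence $\mathrm Jp^\varepsilon\to\mathrm Jp$ weakly-$*$ in $L^\infty$. For continuous $\zeta$ with compact support, the functions $\zeta\circ p^\varepsilon$ are supported in a fixed compact set and converge uniformly. Both measures therefore converge weakly, and the Lagrange interpolation formula in $\sigma$ passes to the limit. □

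### 2.2. Regular pairs

The next definition describes twice epi-differentiability with a generalized quadratic limit; see [16] and Chapter 13 of [17].

**Definition 2.3.** Let $\Psi$ be convex and $z\in\partial\Psi(x)$. The pair $(x,z)$ is *regular* for $\Psi$ if there are a subspace $U$ and a quadratic form $q$ on $U$, extended by $+\infty$ outside $U$, such that, for every sequence $t_\nu\to0^+$:

(a) $\liminf\Delta_{t_\nu}\Psi(x,z;h_\nu)\ge q(h)$ whenever $h_\nu\to h$;

(b) for each $u\in U$ there are $h_\nu\to u$ with $\Delta_{t_\nu}\Psi(x,z;h_\nu)\to q(u)$.

These conditions determine $U$ and $q$. A sequence $(t_\nu,h_\nu)$ as in (b) is called *optimal*, with limit $u$. □

We recall a standard fact, with its proof.

**Lemma 2.4.** *Let $\Psi$ be strongly convex, and let $P:=\mathrm Jp_\Psi(z)$ exist. Then $(p_\Psi(z),z)$ is regular, with $U=\operatorname{ran}P$ and $q(P\xi)=\frac12\langle P\xi,\xi\rangle$.*

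*Proof.* Set $x:=p_\Psi(z)$ and fix $\xi$. We have $\Psi^*(z+t\xi)=\Psi^*(z)+t\langle x,\xi\rangle+\frac12t^2\langle P\xi,\xi\rangle+o(t^2)$. Fenchel's inequality at $(x+th,z+t\xi)$ gives

$$\Delta_t\Psi(x,z;h)\ge\langle\xi,h\rangle-\tfrac12\langle P\xi,\xi\rangle+o(1),$$

where $o(1)$ does not depend on $h$. Passing to the limit and maximizing over $\xi$ proves (a). Equality holds for $h=(p_\Psi(z+t\xi)-x)/t$, which tends to $P\xi$; this proves (b). □

Any $g\in\operatorname{ri}\partial\Psi(x)$ is a proper convex combination of a given $z\in\partial\Psi(x)$ and some other subgradient. For such $g$ and $z$ there is therefore $\theta>0$ with

$$\Delta_t\Psi(x,g;\cdot)\ge\theta\,\Delta_t\Psi(x,z;\cdot)\quad\text{for all }t>0. \tag{2.2}$$

The following result connects regular pairs with admissible measures.

**Proposition 2.5.** *Assume (1.2). Let $\Psi$ be strongly convex, let $\mathbf A$ be admissible on $\Omega$, and set $A:=d\mathbf A/d\mu$. For $\mu$-almost every $x\in\Omega$, the subspace of every regular pair $(x,z)$ of $\Psi$ contains $\operatorname{ran}A(x)$.*

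*Proof.* We may assume that $\mu$ is finite and that $\Psi-\frac12\|\cdot\|^2$ is convex. Fix a countable dense subset $S$ of the unit sphere, a compact set $C\subset\Omega$, and $M\ge1$. For $e\in S$ and rational $r\in(0,1)$, let $F(e,r)$ be the closed set of points $x$ having a subgradient $g_x$ such that

$$\Delta_1\Psi(x,g_x;h)\ge M\langle e,h\rangle^2\quad\text{for }\|h\|\le r.$$

Set $a_M(x):=\sup\{\langle A(x)e,e\rangle:\ x\in F(e,r)\text{ for some }r\}$, with $\sup\emptyset=0$. We claim that

$$\int_Ca_M\,d\mu\le c/M,\quad\text{with }c\text{ independent of }M. \tag{2.3}$$

By monotone convergence and inner regularity, it suffices to bound $\sum_i\int_{K_i}\langle Ae_i,e_i\rangle\,d\mu$ by $c/M$, for finitely many disjoint compact sets $K_i\subset C\cap F(e_i,r)$.

Choose $\rho>0$ smaller than the distances between the $K_i$, with $4M\rho\le r$. Let $\eta(s):=s^2$ for $|s|\le\rho$, and $\eta(s):=2\rho|s|-\rho^2$ otherwise. For $x\in K_i$, define the convex function

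$$\omega_x(y):=\Psi(x)+\langle g_x,y-x\rangle+\tfrac M2\,\eta(\langle e_i,y-x\rangle).$$

Its Lipschitz constant is at most $\Lambda:=1+\max\{\|g\|:g\in\partial\Psi(C)\}$. We have $M\eta(\langle e_i,h\rangle)\le\Delta_1\Psi(x,g_x;h)$ for all $h$. For $\|h\|\le r$ this follows from the definition of $F(e_i,r)$; for $\|h\|>r$, use $2M\rho\|h\|\le\frac12\|h\|^2$. Consequently

$$\omega_x(y)\le\Psi(y)-\tfrac14\|y-x\|^2. \tag{2.4}$$

Let $\omega$ be the supremum of all the $\omega_x$, and set $\delta:=\min\{\rho/2,\rho^2/(32\Lambda)\}$. Take $x_0\in K_i$ and $y\in B(x_0,\delta)$. If $\|x-x_0\|\ge\rho/2$, then (2.4) at $x_0$ gives

$$\omega_x(y)\le\Psi(x_0)-\rho^2/16+\Lambda\delta\le\Psi(x_0)-\Lambda\delta\le\omega_{x_0}(y).$$

Such points $x$ may thus be omitted from the supremum. The remaining ones lie in $K_i$ and satisfy $\|y-x\|<\rho$. It follows that $\omega-\frac M2\langle e_i,\cdot\rangle^2$ is a supremum of affine functions on $B(x_0,\delta)$.

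Mollify $\omega$ at a scale smaller than $\delta$ and subtract a constant. We obtain a smooth convex $\Lambda$-Lipschitz function $\tilde\omega$, with $\tilde\omega(0)=0$ and $\nabla^2\tilde\omega\ge Me_i\otimes e_i$ on $K_i$. Fix a smooth $\chi\ge0$, compactly supported in $\Omega$ and equal to $1$ on $C$. Then

$$\begin{aligned}M\sum_i\int_{K_i}\langle Ae_i,e_i\rangle\,d\mu&\le\int\chi\nabla^2\tilde\omega:d\mathbf A\\&=\int\big[\nabla^2(\chi\tilde\omega)-2\nabla\chi\otimes\nabla\tilde\omega-\tilde\omega\nabla^2\chi\big]:d\mathbf A.\end{aligned}$$

By admissibility, the last integral is bounded in terms of $\mathbf A$, $\chi$ and $\Lambda$ only. This proves (2.3), and so $\inf_{M\in\mathbb N}a_M=0$ at $\mu$-almost every point of $\Omega$.

Now let $(x,z)$ be regular, with subspace $U$ and form $q\ge\frac12\|\cdot\|^2$, and let $e\perp U$ be a unit vector. If $\tilde e\in S$ and $M\|\tilde e-e\|^2\le\frac14$, then $q(h)>M\langle\tilde e,h\rangle^2$ for all unit $h$. By (a) and compactness of the sphere, $x\in F(\tilde e,r)$ for some $r$. Letting $\tilde e\to e$ gives $\langle A(x)e,e\rangle\le a_M(x)$, for every $M$. Hence $A(x)e=0$ wherever $\inf_Ma_M(x)=0$. □

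### 2.3. Three descriptions of the subspace

A *potential* of $\mu$ is a strongly convex function $\Phi$ such that $\mu\ll m_\Phi$.

Potentials always exist. Normalize $\mu$ to a probability measure, and let $B$ be the open unit ball. By McCann's theorem [13], there is a convex function $\psi$ on $B$ whose gradient $T$ maps the uniform probability on $B$ to $\mu$. Set

$$\varphi(x):=\sup_{y\in B}\{\langle x,y\rangle-\psi(y)\},\qquad\Phi:=\varphi+\tfrac12\|\cdot\|^2. \tag{2.5}$$

Then $\varphi$ is finite, and $y\in\partial\varphi(T(y))$ wherever $T$ is defined. Thus $|B|\,\mu\le m_\varphi\le m_\Phi$.

**Definition 2.6.** Let $\Phi$ be a potential of $\mu$, and let $A_\Phi$ be a Borel version of $d\mathbf A_\Phi/dm_\Phi$. We set

$$\mathcal U_\mu(x):=\operatorname{ran}A_\Phi(x),\qquad\mathcal V_\mu(x):=\mathcal U_\mu(x)^\perp.\quad\square$$

**Theorem 2.7.** *Assume (1.2). Up to $\mu$-null sets, $\mathcal U_\mu$ does not depend on the potential $\Phi$. Furthermore:*

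(i) *For Lebesgue-almost every $z$, $\operatorname{ran}\mathrm Jp_\Phi(z)=\mathcal U_\mu(p_\Phi(z))$. In particular, $m_\Phi$-almost every $x$ belongs to a regular pair of $\Phi$ with subspace $\mathcal U_\mu(x)$.*

(ii) *If $\mathbf A$ is admissible on $\Omega$, then $\operatorname{ran}(d\mathbf A/d\mu)\subset\mathcal U_\mu$ at $\mu$-almost every point of $\Omega$. Equality holds for the divergence-free measure $\mathbf A_\Phi$.*

(iii) *With $T$ as above, $\operatorname{ran}\mathrm JT(y)=\mathcal U_\mu(T(y))$ for almost every $y\in B$.*

*Proof.* Write $p:=p_\Phi$.

(i) Let $\Pi(x)$ be the orthogonal projection onto $\mathcal V_\mu(x)$. Then

$$\int\Pi(p(z)):\mathrm Jp(z)\,dz=\int\Pi:A_\Phi\,dm_\Phi=0.$$

Both matrices in the first integral are positive semidefinite, so $\operatorname{ran}\mathrm Jp(z)\subset\mathcal U_\mu(p(z))$ almost everywhere. The opposite inclusion follows from Lemma 2.4 and Proposition 2.5, applied to $\Phi$, $\mathbf A_\Phi$ and $m_\Phi$. Finally, the good points $z$ contain a $\sigma$-compact set of full measure, whose image has full $m_\Phi$-measure.

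(ii) The inclusion follows from (i) and Proposition 2.5. Since $\mu\ll m_\Phi$, the density $dm_\Phi/d\mu$ is positive $\mu$-almost everywhere, which gives equality for $\mathbf A_\Phi$. This maximality also proves independence of $\Phi$.

(iii) Take the potential (2.5), so that $p(y+T(y))=T(y)$. The map $y\mapsto y+T(y)$ has the Lipschitzian left inverse $z\mapsto z-p(z)$. Hence (i) applies at $z=y+T(y)$ for almost every $y$. The monotone map $T$ is differentiable almost everywhere relative to its domain (Theorem 13.51 in [17]). The chain rule gives $\mathrm Jp(z)(I+\mathrm JT(y))=\mathrm JT(y)$, and $I+\mathrm JT(y)$ is invertible. □

## 3. The $\mathcal U$-Hessian along a measure

In this section we fix a potential $\Phi$ and write $p:=p_\Phi$. We first construct its valleys, and then show that they serve for all convex functions.

### 3.1. Lagrangians and valleys

Given $J\subset\{1,\dots,n\}$, write $x=(x',x'')$ with $x''\in\mathbb R^J$ and $x'\in\mathbb R^d$, where $d=n-\#J$. When $d=0$, Lebesgue measure on $\mathbb R^d$ is the unit mass, and the statements about functions on $\mathbb R^d$ are trivial.

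For a strongly convex $\Psi$ and $b\in\mathbb R^J$, consider the Lagrangian

$$\Psi^b(y):=\min_{v\in\mathbb R^J}\{\Psi(y,v)-\langle b,v\rangle\}.$$

It is strongly convex on $\mathbb R^d$. As in §3 of [10], the vector $z=(z',b)$ lies in $\partial\Psi(x)$ if and only if $x''$ attains the minimum at $y=x'$ and $z'\in\partial\Psi^b(x')$. In that case

$$\Delta_t\Psi^b(x',z';h')=\min_{h''}\Delta_t\Psi(x,z;(h',h'')). \tag{3.1}$$

Let $\mathcal W(x)$ be the subspace parallel to the affine hull of $\partial\Phi(x)$, and let $\partial\Phi(x)''$ be the projection of $\partial\Phi(x)$ onto $\mathbb R^J$. Define the Borel sets

$$E_{J,b}:=\{x:\ \dim\mathcal W(x)=\#J,\quad b\in\operatorname{int}\partial\Phi(x)''\}.$$

Those with $b$ rational form a countable cover of $\mathbb R^n$.

For $x\in E_{J,b}$, the projection is a bijection from $\mathcal W(x)$ onto $\mathbb R^J$. There is thus exactly one $z(x)\in\partial\Phi(x)$ with $z(x)''=b$, and it lies in $\operatorname{ri}\partial\Phi(x)$. Moreover, $\Phi^b$ is differentiable at $x'$, with gradient $z(x)'$. The next lemma shows that passing to $\Phi^b$ respects null sets.

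**Lemma 3.1.** *If $N\subset\mathbb R^d$ is a Borel set with $m_{\Phi^b}(N)=0$, then $S:=\{x\in E_{J,b}:x'\in N\}$ is $m_\Phi$-null.*

*Proof.* Fix $\beta\in\mathbb R^J$. For each integer $j\ge2$, define $\beta_j$ by $b=\frac1j\beta+(1-\frac1j)\beta_j$. Then

$$\Phi^b\ge\tfrac1j\Phi^\beta+(1-\tfrac1j)\Phi^{\beta_j}.$$

Let $K_j$ be the set where equality holds. By (2.1), $m_{\Phi^\beta}(K_j\cap N)=0$.

Suppose that $(z',\beta)\in\partial\Phi(x)$ with $x\in S$. Since $\beta_j\to b$, we have $\beta_j\in\partial\Phi(x)''$ for large $j$. Then $x''$ attains all three minima, so $x'\in K_j\cap N$. The section of $p^{-1}(S)$ at $z''=\beta$ is therefore contained in the null set $\bigcup_j\partial\Phi^\beta(K_j\cap N)$. Fubini's theorem gives $|p^{-1}(S)|=0$. □

**Lemma 3.2.** *For $m_\Phi$-almost every $x\in E_{J,b}$, the following hold with $z:=z(x)$.*

(i) *The pair $(x',z')$ is regular for $\Phi^b$, with a form $q^b$.*

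(ii) *The pair $(x,z)$ is regular for $\Phi$, with subspace $\mathcal U_\mu(x)$, on which its form is $q(u)=q^b(u')$.*

*Proof.* Assertion (i) follows from Rademacher's theorem and Lemmas 2.4 and 3.1, since $z'$ is the only subgradient of $\Phi^b$ at $x'$.

Write $h_{\mathcal W}$ for the orthogonal projection of $h$ onto $\mathcal W(x)$. The linear map $h\mapsto(h',h_{\mathcal W})$ is an isomorphism onto $\mathbb R^d\times\mathcal W(x)$: if both components vanish, $h''$ is orthogonal to all of $\mathbb R^J$. Since $z\in\operatorname{ri}\partial\Phi(x)$, there is $\kappa>0$ such that

$$\Delta_t\Phi(x,z;h)\ge\kappa\|h_{\mathcal W}\|/t. \tag{3.2}$$

Set $U:=\{u:\ u_{\mathcal W}=0,\ q^b(u')<\infty\}$, and $q(u):=q^b(u')$ on $U$. Condition (a) follows from (3.1) and (3.2). For (b), take an optimal sequence $(t_\nu,h_\nu')$ for $\Phi^b$ with limit $u'$, and let $h_\nu''$ attain the minimum in (3.1). By (3.2), $(h_\nu)_{\mathcal W}\to0$, so $h_\nu\to u$.

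It remains to identify $U$. Almost everywhere, Proposition 2.5 gives $U\supset\mathcal U_\mu(x)$, while Theorem 2.7(i) and (2.2) give the opposite inclusion. □

Enumerate the pairs $(J,b)$ with $b$ rational, and assign to each $x$ the first one for which $x\in E_{J,b}$. This fixes $z(x)$. The *valley* at $x$ is the map

$$\mathcal U_\mu(x)\ni u\mapsto w_x(u):=\operatorname*{argmin}_{v\in\mathcal V_\mu(x)}\{\Phi(x+u+v)-\langle z(x),v\rangle\}. \tag{3.3}$$

It is single-valued and continuous, by strong convexity. This is the minimizer in the $\mathcal U$-Lagrangian of [10], with the decomposition now supplied by the measure.

**Lemma 3.3.** *Let $x$ satisfy Lemma 3.2(ii). If $t_\nu\to0^+$ and $u_\nu\to u$ in $\mathcal U_\mu(x)$, then*

$$h_\nu:=u_\nu+w_x(t_\nu u_\nu)/t_\nu$$

*defines an optimal sequence for $\Phi$ at $(x,z(x))$, with limit $u$. In particular, $w_x(u)=o(\|u\|)$.*

*Proof.* The function $\ell_\nu(a):=\min_{v\in\mathcal V_\mu(x)}\Delta_{t_\nu}\Phi(x,z(x);a+v)$ is convex on $\mathcal U_\mu(x)$, and $\ell_\nu(u_\nu)=\Delta_{t_\nu}\Phi(x,z(x);h_\nu)$.

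Take a simplex in $\mathcal U_\mu(x)$ containing $u$ in its interior, and apply (b) at each of its vertices $a_i$. For large $\nu$, the point $u_\nu$ lies in the convex hull of the $\mathcal U_\mu(x)$-components of the resulting points. Hence $\limsup\ell_\nu(u_\nu)\le\max_iq(a_i)$. Shrinking the simplex gives $\limsup\ell_\nu(u_\nu)\le q(u)$.

By strong convexity, $(h_\nu)$ is bounded. By (a), each of its cluster points lies in $\mathcal U_\mu(x)$, and therefore equals $u$. Using (a) again, we obtain $\ell_\nu(u_\nu)\to q(u)$. The last assertion follows by compactness of the unit sphere. □

### 3.2. Comparison with the potential

We now show that, at almost every point, a small multiple of a given convex function can be split off from $\Phi$.

**Lemma 3.4.** *Let $f$ be convex and Lipschitzian. For $s>0$, let $\Gamma_s$ be the convex envelope of $\Phi-sf$, and set $K_s:=\{\Phi=\Gamma_s+sf\}$. Then $m_\Phi$-almost every point belongs to $K_s$ for some rational $s>0$.*

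*Proof.* Let $c$ be a modulus of strong convexity of $\Phi$, and $\ell$ a Lipschitz constant of $f$. For each $z$, the coercive function $\Phi-sf-\langle z,\cdot\rangle$ has a minimizer $y$. In particular $\Gamma_s$ is finite, $y\in K_s$, and $z\in\partial\Gamma_s(y)$. Comparing $y$ with $p(z)$ gives

$$\tfrac c2\|y-p(z)\|^2\le s\big(f(y)-f(p(z))\big),$$

so $\|y-p(z)\|\le\delta_s:=2s\ell/c$. For $R>\delta_s$, this and (2.1) yield

$$m_\Phi(B(0,R-\delta_s))\le m_{\Gamma_s}(K_s\cap B(0,R))\le m_\Phi(K_s\cap B(0,R)).$$

The balls being open, $m_\Phi(B(0,R)\setminus K_s)\to0$ as $s\to0$. □

The next lemma passes from an expansion of a sum to expansions of its two terms.

**Lemma 3.5.** *Let $L,L_0,L_1$ be strongly convex on $\mathbb R^d$, with $L\ge L_0+L_1$. Let $K$ be the set of points where equality holds and $L$ is differentiable. Then $L_0$ and $L_1$ are differentiable on $K$, and $m_L$-almost every $y\in K$ has the following properties.*

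(i) *The pair $(y,\nabla L(y))$ is regular for $L$, with a subspace $U$ and a form $q$.*

(ii) *There are quadratic forms $q_0,q_1$ on $U$, with $q_0+q_1=q$, such that*

$$\Delta_{t_\nu}L_i(y,\nabla L_i(y);h_\nu)\to q_i(u),\qquad i=0,1,$$

*for every sequence $(t_\nu,h_\nu)$ that is optimal for $L$, with limit $u$.*

*Proof.* On $K$ we have $\partial L_0+\partial L_1\subset\partial L$, which proves differentiability. Let $\Psi_\sigma$ be as in Lemma 2.2(ii), with associated objects $p_\sigma$, $m_\sigma$, $\mathbf A_\sigma$.

The maps $p_L$ and $p_0$ coincide on $p_L^{-1}(K)=p_0^{-1}(K)$. Hence $m_L=m_0$ on $K$, and the two Jacobians agree almost everywhere on this inverse image. By Lemma 2.4, at almost every $y\in K$ the functions $L$ and $\Psi_0$ have a regular pair with the same $U$ and $q$. Since $\Psi_0$ touches $L$ from below, each optimal sequence for $L$ is optimal for $\Psi_0$.

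Both $\Psi_\sigma-(1-|\sigma|)\Psi_0$ and $(1+|\sigma|)\Psi_0-\Psi_\sigma$ are convex. Therefore

$$(1-|\sigma|)^dm_0\le m_\sigma\le(1+|\sigma|)^dm_0.$$

By Lemma 2.2(ii), the densities of $m_\sigma$ and $\mathbf A_\sigma$ with respect to $m_0$ can be chosen as polynomials $a_y(\sigma)$ and $N_y(\sigma)$, with $a_y(0)=1$. For $y\in K$, the fibre $p_\sigma^{-1}(y)$ is the single point $\nabla\Psi_\sigma(y)$. The definition of $\mathbf A_\sigma$ then shows that, for $m_0$-almost every $y\in K$ and all rational $\sigma\in(-1,1)$,

$$\mathrm Jp_\sigma(\nabla\Psi_\sigma(y))\ \text{ exists and equals }\ P(\sigma):=N_y(\sigma)/a_y(\sigma). \tag{3.4}$$

Fix such a $y$. For rational $\sigma$, Lemma 2.4 gives a regular pair for $\Psi_\sigma$. Its subspace is $U$, because the difference quotients of $\Psi_\sigma$ lie between $1-|\sigma|$ and $1+|\sigma|$ times those of $\Psi_0$. Its form is

$$Q_\sigma(u)=\tfrac12\langle(P(\sigma)|_U)^{-1}u,u\rangle.$$

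By (3.4), this is a rational function of $\sigma$, smooth near $0$. Its derivative at $0$ is a quadratic form $r(u)$.

Take an optimal sequence for $\Psi_0$ with limit $u$, and set

$$\delta_\nu:=\Delta_{t_\nu}L_1(y,\nabla L_1(y);h_\nu)-\Delta_{t_\nu}L_0(y,\nabla L_0(y);h_\nu).$$

Condition (a) for $\Psi_\sigma$ reads $\liminf\sigma\delta_\nu\ge Q_\sigma(u)-Q_0(u)$. Letting $\sigma\to0$ through positive rationals gives $\liminf\delta_\nu\ge r(u)$. Negative rationals give $\limsup\delta_\nu\le r(u)$. Thus (ii) holds with $q_1=(q+r)/2$ and $q_0=(q-r)/2$. □

### 3.3. Second-order behaviour

We can now prove the main result.

**Theorem 3.6.** *Assume (1.2). Let $\Phi$ be a potential of $\mu$, and let $w_x$ be the valleys (3.3), so that $w_x(u)=o(\|u\|)$ for $\mu$-almost every $x$.*

(i) *Let $f:\mathbb R^n\to\mathbb R$ be convex. For $\mu$-almost every $x$ and every $g\in\partial f(x)$, there is a symmetric positive semidefinite operator $\mathrm Hf(x,g)$ on $\mathcal U_\mu(x)$, affine in $g$, such that*

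$$f(x+u+w_x(u))=f(x)+\langle g,u+w_x(u)\rangle+\tfrac12\langle\mathrm Hf(x,g)u,u\rangle+o(\|u\|^2) \tag{3.5}$$

*as $u\to0$ in $\mathcal U_\mu(x)$.*

(ii) *For $\mu$-almost every $x$ and every $g\in\operatorname{ri}\partial\Phi(x)$,*

$$\Delta_{t_\nu}\Phi(x,g;h_\nu)\to+\infty\quad\text{whenever }t_\nu\to0^+\text{ and }h_\nu\to h\notin\mathcal U_\mu(x).$$

*Consequently, any field of subspaces for which (i) holds is contained in $\mathcal U_\mu$ at $\mu$-almost every point, even if its tangent valleys are allowed to depend on $f$ and $g$.*

*Proof.* (i) On each ball, $f$ coincides with a Lipschitz convex function, so we may assume that $f$ is Lipschitzian. It suffices to treat the points to which a given pair $(J,b)$ was assigned.

For rational $s>0$, rational $\varepsilon\in(0,1)$ and $a\in\mathbb Q^J$, set

$$\Phi_0:=\tfrac{1-\varepsilon}2\Phi+\varepsilon\Gamma_s,\qquad\Phi_1:=\tfrac{1-\varepsilon}2\Phi+\varepsilon sf,\qquad b_0:=\tfrac b2-a,\qquad b_1:=\tfrac b2+a.$$

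These two functions are strongly convex, and $\Phi\ge\Phi_0+\Phi_1$ with equality on $K_s$. The Lagrangians $L:=\Phi^b$ and $L_i:=\Phi_i^{b_i}$ satisfy $L\ge L_0+L_1$.

Apply Lemma 3.5 to these countably many triples. By Lemma 3.1, the points $x\in E_{J,b}$ for which $x'$ is exceptional form an $m_\Phi$-null set. Discard it, together with the null sets of Lemmas 3.2 and 3.4. Fix a remaining point $x$, choose $s$ with $x\in K_s$, and write $z:=z(x)$.

Since $b$ is interior to $\partial\Phi(x)''$, we can fix $\varepsilon$ so small that, for all sufficiently small $a$, there are $z_i\in\partial\Phi_i(x)$ with $z_i''=b_i$. Then $z_0+z_1\in\partial\Phi(x)$ has projection $b$, so $z_0+z_1=z$. The point $x''$ attains the minima defining all three Lagrangians at $x'$. Hence $L(x')=L_0(x')+L_1(x')$, and Lemma 3.5 applies at $x'$, with $\nabla L_i(x')=z_i'$.

Let $(t_\nu,h_\nu)$ be optimal for $\Phi$ at $(x,z)$, with limit $u$. By (3.1) and Lemma 3.2, $(t_\nu,h_\nu')$ is optimal for $L$, with limit $u'$. Using (3.1) for $\Phi_i$, we obtain

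$$\liminf\Delta_{t_\nu}\Phi_i(x,z_i;h_\nu)\ge q_i(u'),\qquad i=0,1.$$

On the other hand,

$$\sum_{i=0}^1\Delta_{t_\nu}\Phi_i(x,z_i;h_\nu)\le\Delta_{t_\nu}\Phi(x,z;h_\nu)\to q(u)=q_0(u')+q_1(u').$$

Each of the two terms therefore converges to its lower bound. Define $\gamma_a$ by $z_1=\frac{1-\varepsilon}2z+\varepsilon s\gamma_a$. We have proved that

$$\Delta_{t_\nu}f(x,\gamma_a;h_\nu)\to\frac1{\varepsilon s}\Big(q_1(u')-\frac{1-\varepsilon}2q(u)\Big). \tag{3.6}$$

The limit is a quadratic form in $u$, independent of the optimal sequence.

Now let $g\in\partial f(x)$. Both $z_1$ and $\frac{1-\varepsilon}2z+\varepsilon sg$ belong to $\partial\Phi_1(x)$, which is contained in $\partial\Phi(x)-z_0$. Hence $\gamma_a\in g+\mathcal W(x)$. As $a$ ranges over the small rational vectors, the projections

$$\gamma_a''=\frac b{2s}+\frac a{\varepsilon s}$$

affinely span $\mathbb R^J$. The projection is bijective on $g+\mathcal W(x)$, so $g$ is an affine combination of finitely many $\gamma_a$.

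Because $\Delta_tf(x,\gamma;h)$ is affine in $\gamma$, (3.6) shows that $\Delta_{t_\nu}f(x,g;h_\nu)$ tends to a quadratic form $\frac12\langle\mathrm Hf(x,g)u,u\rangle$. This form is affine in $g$, and it is nonnegative since $g$ is a subgradient. Apply this to the optimal sequences of Lemma 3.3; compactness of the unit sphere gives (3.5). All discarded sets are $m_\Phi$-null, hence $\mu$-null.

(ii) The divergence follows from Theorem 2.7(i) and (2.2). Suppose that $\Phi$ satisfies (1.1) at such a pair $(x,g)$, on some subspace $U$ and with some $w(u)=o(\|u\|)$. For $u\in U$, the vectors $u+w(tu)/t$ tend to $u$ and have bounded difference quotients. Thus $u\in\mathcal U_\mu(x)$. □

*Remark 3.7.* Subtracting (3.5) for two subgradients shows that their difference is orthogonal to $\mathcal U_\mu(x)$. So $\mathcal U_\mu(x)$ lies, $\mu$-almost everywhere, in the subspace that [10] attaches to $f$ at $x$.

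Because the valleys are common to all functions, we also have the exact sum rule

$$\mathrm H(f_1+f_2)(x,g_1+g_2)=\mathrm Hf_1(x,g_1)+\mathrm Hf_2(x,g_2)$$

for $\mu$-almost every $x$ and all $g_i\in\partial f_i(x)$. For the same reason, the expansion extends to differences of convex functions. □

## 4. Examples of application

We now compute $\mathcal U_\mu$ in several situations. As before, $\Phi$ is a potential and $p=p_\Phi$. The area and coarea formulas, and the basic facts on rectifiable sets and densities, can be found in [7].

### 4.1. Ridges of class $C^2$

We use the following theorem of Alberti [2]; see also Zajíček [21]. *For a convex function $\Psi$ and $1\le k\le n$, the set $\{x:\dim\partial\Psi(x)\ge n-k\}$ is covered, up to an $\mathcal H^k$-null set, by countably many $k$-dimensional submanifolds of class $C^2$.*

**Theorem 4.1.** *Assume (1.2), and let $1\le k\le n$.*

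(i) *Let $F$ be a Borel set of $\sigma$-finite $\mathcal H^k$-measure, on which $\dim\mathcal U_\mu\ge k$. Then the restriction of $\mu$ to $F$ is absolutely continuous with respect to $\mathcal H^k$. It is concentrated on countably many $k$-dimensional submanifolds of class $C^2$.*

(ii) *Conversely, let $M$ be such a submanifold and $\mu\ll\mathcal H^k|_M$. Then $\mathcal U_\mu(x)=T_xM$ for $\mu$-almost every $x$.*

*Proof.* Let $M$ be any $k$-dimensional $C^1$ submanifold. At a density point $z$ of $p^{-1}(M)$ that belongs to this set and where $p$ is differentiable, $\operatorname{ran}\mathrm Jp(z)\subset T_{p(z)}M$. By Theorem 2.7(i),

$$\mathcal U_\mu(x)\subset T_xM\quad\text{for }m_\Phi\text{-almost every }x\in M. \tag{4.1}$$

(i) We have $\operatorname{rank}\mathrm Jp\ge k$ almost everywhere on $p^{-1}(F)$. Let $N\subset F$ be a Borel set that meets every Lipschitz image of $\mathbb R^k$ in an $\mathcal H^k$-null set. Apply the area formula to $p$ on the translates of each coordinate $k$-plane, and then Fubini's theorem. This shows that any $k$ columns of $\mathrm Jp$ are dependent almost everywhere on $p^{-1}(N)$. Hence $m_\Phi(N)=0$.

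This applies to $\mathcal H^k$-null sets, proving absolute continuity. It also applies to the purely unrectifiable part of $F$. We may therefore assume that $F$ lies in a $C^1$ graph $M$ over a coordinate $k$-plane. Let $\pi$ be the projection onto that plane. By (4.1), the coarea factor $J_k(\pi\circ p)$ is positive almost everywhere on $p^{-1}(F)$.

Set $F_0:=\{x\in F:\dim\partial\Phi(x)<n-k\}$. Since $\pi$ is injective on $M$, each nonempty fibre of $\pi\circ p$ in $p^{-1}(F_0)$ is a single subdifferential $\partial\Phi(x)$, and is $\mathcal H^{n-k}$-null. The coarea formula gives

$$\int_{p^{-1}(F_0)}J_k(\pi\circ p)\,dz=0.$$

Thus $m_\Phi(F_0)=0$. Alberti's theorem, applied to $\Phi$, completes the proof of (i).

(ii) Let $P_x$ be the orthogonal projection onto $T_xM$. By the divergence theorem on $M$, the measure $P_x\,\mathcal H^k|_M$ is admissible near each point of $M$. Combine Theorem 2.7(ii) with (4.1). □

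*Remark 4.2.* Taking $k=n$, we see that $\mathcal U_\mu=\mathbb R^n$ holds $\mu$-almost everywhere if and only if $\mu$ is absolutely continuous. Then $w_x=0$, and (3.5) is Alexandrov's expansion.

In general the valleys cannot be taken flat. Let $\mu$ be area measure on the surface $x_3=x_1x_2$, and consider the convex function $f(x)=\|x\|^2+|x_3-x_1x_2|$. At every point $x$ of the surface and for every tangent vector $u$,

$$f(x+u)=f(x)+2\langle x,u\rangle+\|u\|^2+|u_1u_2|,$$

and the second-order term is not a quadratic form. □

### 4.2. Varifolds

Theorems 2.7 and 4.1 together give a statement in which convex functions no longer appear.

**Theorem 4.3.** *Let $\mathbf A$ be admissible on $\Omega$, set $\mu:=\operatorname{tr}\mathbf A$, and let $1\le k\le n$. Let $F$ be the set of $x\in\Omega$ such that*

$$\operatorname{rank}\frac{d\mathbf A}{d\mu}(x)\ge k\qquad\text{and}\qquad\limsup_{r\to0}\frac{\mu(B(x,r))}{r^k}>0.$$

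*Then $\mu$ and $\mathcal H^k$ have the same null sets in $F$. Up to such a set, $F$ is covered by countably many $k$-dimensional submanifolds of class $C^2$.*

*Proof.* On the set where the upper limit exceeds $1/j$, we have $\mathcal H^k\le c\,j\,\mu$ for a dimensional constant $c$; see 2.10.19 in [7]. Hence $\mathcal H^k|_F$ is $\sigma$-finite and absolutely continuous with respect to $\mu$. By Theorem 2.7(ii), $\dim\mathcal U_\mu\ge k$ at $\mu$-almost every point of $F$. Apply Theorem 4.1(i). □

A $k$-varifold in $\Omega$ is a Radon measure $V$ on the pairs $(x,P)$, where $x\in\Omega$ and $P$ is an orthogonal projection of rank $k$. Its weight $\|V\|$ is its marginal on $\Omega$. It has *locally bounded first variation* if the distribution $\xi\mapsto\int\mathrm J\xi(x):P\,dV$ is a Radon measure.

**Corollary 4.4.** *Let $V$ be a $k$-varifold in $\Omega$ with locally bounded first variation. The set where $\|V\|$ has positive upper $k$-density is covered by countably many $k$-dimensional $C^2$ submanifolds, up to a set that is null for both $\mathcal H^k$ and $\|V\|$. If $V$ is rectifiable, with any positive real multiplicity, then $\|V\|$ is concentrated on these submanifolds.*

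*Proof.* Set $\mathbf A(E):=\int_{\{x\in E\}}P\,dV$. Taking $\xi=\nabla\zeta$ shows that $\mathbf A$ is admissible, and $\operatorname{tr}\mathbf A=k\|V\|$. The matrix $d\mathbf A/d\|V\|$ has trace $k$ and eigenvalues in $[0,1]$, so its rank is at least $k$. Theorem 4.3 applies. The weight of a rectifiable varifold has positive density almost everywhere. □

For integral varifolds, [14] also identifies the generalized mean curvature with that of the covering submanifolds. We make no such assertion here.

### 4.3. Diffuse ridges

The distributional Hessian $D^2f$ of a convex function is a positive semidefinite matrix measure. Its singular part may be nonzero even when $f$ is of class $C^1$. In that case the subdifferential reveals no ridge, and the subspace of [10] is $\mathbb R^n$ everywhere. The measure still singles out a hyperplane.

**Proposition 4.5.** *Let $f$ be convex, and let the singular part $\mu$ of $\operatorname{tr}D^2f$ be nonzero. At $\mu$-almost every $x$, there is a unit vector $e(x)$ such that*

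$$\frac{dD^2f}{d\mu}(x)=e(x)\otimes e(x)\qquad\text{and}\qquad\mathcal U_\mu(x)=e(x)^\perp.$$

*Thus $f$, and every other finite convex function, has the expansion (3.5) along valleys of dimension $n-1$ at $\mu$-almost every point.*

*Proof.* The matrix $G:=dD^2f/d\mu$ is positive semidefinite with trace $1$. The measure $(\operatorname{tr}D^2f)I-D^2f$ is positive semidefinite and divergence-free. Hence $\operatorname{ran}(I-G)\subset\mathcal U_\mu$ by Theorem 2.7(ii). Since $\mu$ is singular, Theorem 4.1(i) with $k=n$ gives $\dim\mathcal U_\mu\le n-1$. So $G$ has the eigenvalue $1$, which forces $G=e\otimes e$ and $\mathcal U_\mu=e^\perp$. □

The first equality is a special case of Alberti's rank-one theorem [1]. The second, with the resulting expansion, is what the present theory adds.

## 5. Conclusion

The expansion (1.1) was introduced in [10] under an existence hypothesis. We have shown that it holds for all finite convex functions on $\mathbb R^n$, almost everywhere for any $\sigma$-finite Borel measure, once the subspace is attached to the measure.

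– The subspace $\mathcal U_\mu$ is canonical and cannot be enlarged. It can be read from a proximal mapping, from an optimal transport map, or from the admissible matrix measures.

– The valleys of one potential serve for all convex functions and all their subgradients.

– On a set of $\sigma$-finite $\mathcal H^k$-measure, $\mathcal U_\mu$ reaches dimension $k$ only on a part that is rectifiable of class $C^2$, up to $\mu$-null sets. This gives second-order rectifiability of varifolds without integrality.

The valleys (3.3) do involve choices, and $\mathrm Hf(x,g)$ is defined relative to them. We have not determined whether different choices always give the same operator almost everywhere.
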